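# Learning Monotone Decision Trees in Subpolynomial Time: Noise Stability, Unseen Leaves and Boolean Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the learning of monotone targets from uniform random examples, with decision trees of size $s$ as the benchmark. For constant error, the best known running time is $s^{O(1)}$ when the target is itself such a tree, and $s^{O(\log\log s)}$ when it is an arbitrary monotone function. The known lower bound is only $2^{\Omega(\sqrt{\log s})}$. It is first shown that, for every monotone target, one can come within $\varepsilon$ of the best tree in time $n\log n\cdot 2^{\tilde O(\sqrt{\log s}/\varepsilon)}$, where $n$ is the dimension. It is then shown that time $n\log n\cdot((\log s)/\varepsilon)^{O(\sqrt{\log s}/\varepsilon)}$ suffices in the realizable case. For $\varepsilon$ between $1/\sqrt{\log s}$ and a small constant, both exponents are optimal up to powers of $\log\log s$. The same method learns monotone functions with polynomial-size DNF and CNF to constant error in time $n^{O(\log\log n)}$. The algorithm grows a greedy tree far deeper than the sample can populate, and uses a *low-degree representation* to evaluate *Boolean influences* at nodes that contain no data.

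## 1 Introduction

In their study of logical functions, Abbe et al. [ABC+22] related generalization to two Boolean measures. The noise stability of the target bounds what gradient descent can learn. When a bit is frozen during training, a learner that fills in the unseen half of the cube with the lowest-degree representation incurs an error equal to the influence of that bit. Thus a low-degree representation makes predictions on unseen subcubes, and the influence measures what is lost by ignoring a coordinate.

Similar notions appear in our study of a different problem: the complexity of learning monotone decision trees from random examples. Monotone functions of $D$ bits can be learned to constant error in time $2^{\tilde O(\sqrt D)}$ [BT96], and $2^{\Omega(\sqrt D)}$ is necessary [BBL98]. A tree of depth $D$ also reads $D$ bits. However, as in the pointer functions of [ABC+22], the input decides which bits these are, and exponentially many may be relevant. For monotone functions computed by such trees, the best known bound has been the $2^{O(D)}\mathrm{poly}(n)$ of O'Donnell and Servedio [OS07]. If the monotone target is arbitrary and the goal is to match the best tree, no polynomial-time algorithm was known, to our knowledge. We show that both problems have complexity $2^{\tilde\Theta(\sqrt D)}$, apart from a nearly linear dependence on $n$.

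We now state the setting formally. Inner products and norms refer to the uniform measure on $\{\pm1\}^n$, and $\log$ is in base 2. We write $\partial_i f(x)=\frac12(f(x^{i\to1})-f(x^{i\to-1}))$.

**Definition 1 (Monotone target).** The learner receives independent copies of $(X,Y)$, with $X$ uniform on $\{\pm1\}^n$ and $Y\in[-1,1]$. The target is $f(x)=\mathbb E[Y\mid X=x]$. It is *monotone* if each $\partial_if$ is everywhere nonnegative or everywhere nonpositive. The directions need not be known.

**Definition 2 (Trees and forests).** A tree has leaf values in $[-1,1]$ and reads no coordinate twice on a path. Its *size* is its number of leaves. Its *average depth* is the expected number of coordinates it reads on $X$. We denote by $\mathcal G_\Delta$ the set of *forests*, i.e., convex combinations of any number of trees of average depth at most $\Delta$.

**Remark 1.** The average depth equals the entropy of the leaf reached by $X$. Hence a tree of size $s$ belongs to $\mathcal G_{\log s}$.

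Throughout, $n\ge2$, the parameters $\Delta\ge1$ and $0<\varepsilon\le1/2$ are given to the learner, and time counts arithmetic operations.

### 1.1 Contributions of this paper

1. In the agnostic setting, we learn any monotone target as well as the best tree in classification error, and as well as the best forest in square loss, in time $n\log n\cdot2^{\tilde O(\sqrt\Delta/\varepsilon)}$ (Theorem 1). This extends to known product distributions on $\mathbb R^n$ (Corollary 1).
2. In the realizable setting, we recover the part of the target of degree at most $k$ in time $n\log n\cdot(\Delta/\varepsilon)^{O(k)}$, in place of $n^{O(k)}$ (Theorem 2). This gives faster algorithms for monotone trees, subcube partitions, and functions with small DNF and CNF (Corollary 2).
3. We verify that $2^{\Omega(\sqrt\Delta/\varepsilon)}$ examples are necessary, using a known construction (Proposition 2).

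For a small constant $\varepsilon$, and omitting factors polynomial in $n$, the comparison is as follows.

| Monotone target | Earlier time | This paper |
|---|---|---|
| Tree of size $s$ | $s^{O(1)}$ [OS07] | $2^{O(\sqrt{\log s}\,\log\log s)}$ |
| Arbitrary, against trees of size $s$ | $s^{O(\log\log s)}$ [BLQT22] | $2^{O(\sqrt{\log s}\,(\log\log s)^2)}$ |
| DNF and CNF both of size $m$ | $m^{O(\log m)}$ [Ser04, Fel12] | $m^{O(\log\log m)}$ |

Our learners are improper: they do not output a tree of size $s$. We also do not obtain time polynomial in $s$ when $\varepsilon$ is below $1/\sqrt{\log s}$.

### 1.2 Low-degree extrapolation to unseen leaves: illustration

Recall the Fourier–Walsh expansion $f=\sum_A\hat f(A)\chi_A$, where $\chi_A(x)=\prod_{i\in A}x_i$ (see [O'D14]). We write $f^{\le k}$ and $f^{>k}$ for the parts of degree at most $k$ and above $k$. The noise operator is
$$T_\rho f(x)=\mathbb E_\xi f(\xi\odot x)=\sum_A\rho^{|A|}\hat f(A)\chi_A(x),$$
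where $\xi$ has independent $\pm1$ entries of mean $\rho$, and $\odot$ is the entrywise product. The noise stability of $f$ is $\langle f,T_\rho f\rangle$. For a $\pm1$-valued $f$, the influence of bit $i$ is $\mathbb E|\partial_if|$. For a monotone $f$ this quantity equals $|\hat f(\{i\})|$, so it can be estimated from examples.

Consider a greedy tree that repeatedly freezes the most influential coordinate. A node $C$ freezes a set $S$ of coordinates to values $x_S$. The usual estimate of an average over $C$ gives the example $X$ the weight
$$2^{|S|}\,\mathbf 1(X_S=x_S)=\sum_{A\subseteq S}\chi_A(X)\chi_A(x).$$
This weight has second moment $2^{|S|}$. The analysis of greedy splitting calls for depth $\mathrm{poly}(\Delta/\varepsilon)$, and at that depth a small sample leaves almost every node unseen.

We use instead the weight
$$\sum_{A\subseteq S,\ |A|\le d}\rho^{|A|}\chi_A(X)\chi_A(x),$$
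whose second moment is at most $(|S|+1)^d$. The depth has moved from the exponent to the base.

The factor $\rho^{|A|}$ is needed for accuracy. Greedy splitting has to detect influences of order $1/\Delta$. The majority of $\Delta$ bits has Fourier weight of order $d^{-1/2}$ above degree $d\ll\Delta$, so truncation alone is too coarse. Noise makes the tail exponentially small and preserves monotonicity. We will see that $1-\rho=\varepsilon/\sqrt\Delta$ is harmless, which leads to $d=\tilde O(\sqrt\Delta/\varepsilon)$.

### 1.3 Related literature

**Learning monotone functions.** The low-degree algorithm is due to [LMN93], and [BT96] applied it to monotone functions. O'Donnell and Servedio [OS07] proved that a monotone tree of size $s$ has total influence at most $\sqrt{\log s}$. They ran the low-degree algorithm on one global set of influential variables, in time $\mathrm{poly}(n,s^{1/\varepsilon^2})$. That set can have size $2^{\Theta(\sqrt{\log s}/\varepsilon)}$. We replace it by input-dependent sets of size $\mathrm{poly}((\log s)/\varepsilon)$. Monotone DNF can be learned in quasipolynomial time [Ser04, Fel12], and a superpolynomial statistical query lower bound for that class appears in [FG26]. Without monotonicity, trees require statistical query complexity $n^{\Omega(\log s)}$ for $s\le n$ [BFJ+94].

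**Greedy trees.** Blanc, Lange and Tan [BLT20a, BLT20b] analyzed greedy splitting on monotone targets through the inequality of [OSSS05]. They obtained an agnostic guarantee at size $s^{O((\log s)/\varepsilon^2)}$ and showed that superpolynomial size is unavoidable for these heuristics. The proper learner of [BLQT22] runs in time $\tilde O(n^2)(s/\varepsilon)^{O(\log((\log s)/\varepsilon))}$. Our potential argument follows this line of work. Applying [OSSS05] to a smoothed target is an idea of [BGLT20, BLT22], and the latter also evaluates a large tree one path at a time, using membership queries. Here the target is smoothed before any coordinate is frozen. The frozen coordinates are therefore noisy too, which makes deep nodes accessible from few random examples.

**Membership queries.** With queries, trees are agnostically learnable in polynomial time [GKK08]. Functions of total influence $I$ are learnable to constant error in time $2^{O(I\log I)}\mathrm{poly}(n)$ [KKL+20]. For constant error, our realizable bound was thus known with queries. Both results use the queries to locate large Fourier coefficients.

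## 2 Agnostic setting: competing with all trees and forests

**Theorem 1.** *Let the target be monotone, and put*
$$B=\exp\!\Big(O\Big(\frac{\sqrt\Delta}{\varepsilon}\log^2\frac\Delta\varepsilon\Big)\Big).$$
*From $B\log n$ examples and in time $Bn\log n$, one can construct predictors with the following guarantees, each with probability at least $0.9$.*

*(a) A predictor $H$ with values in $[-1,1]$ satisfies*
$$\mathbb E(Y-H(X))^2\le\min_{g\in\mathcal G_\Delta}\mathbb E(Y-g(X))^2+\varepsilon.$$

*(b) If $Y\in\{\pm1\}$, a classifier $h$ satisfies*
$$\mathbb P(h(X)\ne Y)\le\mathbb P(g(X)\ne Y)+\varepsilon$$
*for every $\pm1$-valued tree $g$ of average depth at most $\Delta$.*

*Each predictor can be evaluated at a point in time $Bn\log n$.*

For trees of size $s$, the factor $B$ is $s^{o(1)}$ when $\varepsilon$ is constant. It remains polynomial in $s$ down to $\varepsilon=(\log\log s)^2/\sqrt{\log s}$.

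The target in Theorem 1 may be very noise sensitive. The first ingredient is that its correlation with any shallow tree is nevertheless stable.

**Lemma 1.** *If $f:\{\pm1\}^n\to[-1,1]$ is monotone, $g\in\mathcal G_\Delta$ and $0<\rho\le1$, then*
$$|\langle f-T_\rho f,g\rangle|\le(1-\rho)\sqrt\Delta .$$

Here $g$ need not be monotone. Taking $g=f$, dividing by $1-\rho$ and letting $\rho\to1$ recovers the inequality of [OS07]:
$$\sum_A|A|\hat f(A)^2\le\sqrt\Delta\qquad\text{for monotone }f\in\mathcal G_\Delta. \tag{1}$$

The second ingredient is the tree outlined in Section 1.2.

**Definition 3 (Extrapolated tree).** Let $\rho,\eta\in(0,1)$ and let $d\ge1$ be an integer with $\rho^d\le\eta$. Set $L=\lceil\eta^{-2}\rceil$ and $M=(L+1)^d$. If $n<L$, append dummy uniform coordinates so that $n=L$. Draw
$$N=\big\lceil2(M/\eta)^2\ln(200(n+1)^d)\big\rceil$$
examples, and let $\tilde f(A)$ be the sample mean of $Y\chi_A(X)$. For a subcube $C$ that freezes $S$ to $x_S$, and for $i\notin S$, define
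$$\tilde m(C)=\sum_{\substack{A\subseteq S\\|A|\le d}}\rho^{|A|}\tilde f(A)\chi_A(x),\qquad
\tilde c_i(C)=\sum_{\substack{A\subseteq S\\|A|\le d-1}}\rho^{|A|+1}\tilde f(A\cup\{i\})\chi_A(x).$$
The *extrapolated tree* is the complete tree of depth $L$ that reads, at node $C$, the smallest index $i\notin S$ maximizing $|\tilde c_i(C)|$. A leaf $C$ has the value $\tilde m(C)$, clipped to $[-1,1]$. We denote by $u$ the function that this tree computes.

The tree is never written out. We store the sample and compute coefficients when they are needed. Following one path involves $O(nLM)$ coefficients, so it takes time $O(nLMNd)$.

**Proposition 1.** *Let $f$ be monotone and $F=T_\rho f$. Let $C_t$ be the node of depth $t$ that $X$ reaches in the extrapolated tree, and let $F_t=\mathbb E[F\mid C_t]$. With probability at least $0.99$ over the sample, the following hold.*

*(i) $|\tilde f(A)-\hat f(A)|\le\eta/M$ for all $|A|\le d$.*

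*(ii) $\|u-F_L\|_2\le2\eta$.*

*(iii) There is $t<L$ such that $|\langle F-F_t,g\rangle|\le\sqrt{5\Delta\eta}$ for all $g\in\mathcal G_\Delta$.*

The predictors of Theorem 1 run this one tree on $O(\varepsilon^{-2})$ perturbed copies of the input, and then average or vote. The proofs are in Appendix A.

The use of average depth allows an extension to continuous features, proved in Appendix C.

**Corollary 1.** *Theorem 1 holds when $X$ follows a product distribution on $\mathbb R^n$ with known marginals. Here the target is monotone in each coordinate, trees test conditions $x_i\le\theta$, and $\Delta$ bounds their expected number of tests. The predictors are randomized if the marginals have atoms.*

## 3 Realizable setting

### 3.1 Locating the low-degree coefficients

If the target is itself a forest, we can apply heavier noise and undo it afterwards. This saves a logarithm in the exponent and produces an explicit polynomial.

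**Theorem 2.** *Let $f\in\mathcal G_\Delta$ be monotone, let $k\ge1$ be an integer, and put $B=(\Delta/\varepsilon)^{O(k)}$. From $B\log n$ examples and in time $Bn\log n$, one can compute a polynomial $p$ with at most $B$ monomials such that, with probability at least $0.9$,*
$$\|p-f^{\le k}\|_2^2\le\varepsilon .$$

The monomials are collected from random paths of the extrapolated tree. Each class below then only requires a bound on $\Delta$ and on the degree.

**Corollary 2.** *Let $Y=f(X)$, with $f:\{\pm1\}^n\to\{\pm1\}$ monotone, and let $s,m\ge2$. Then $f$ can be learned to error $\varepsilon$ in time $Bn\log n$, where:*

*(i) $B=((\log s)/\varepsilon)^{O(\min\{\sqrt{\log s}/\varepsilon,\ \log(s/\varepsilon)\})}$ if $f$ has a tree of size $s$;*

*(ii) $B=((\log m)/\varepsilon)^{O(\sqrt{\log m}/\varepsilon)}$ if the cube can be partitioned into $m$ subcubes on which $f$ is constant;*

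*(iii) $B=((\log m)/\varepsilon)^{O((\log m)/\varepsilon)}$ if $f$ has both a DNF and a CNF of size at most $m$.*

For constant error, monotone trees of size $2^{(\log n/\log\log n)^2}$ are therefore learnable in time polynomial in $n$. The bound of [OS07] gives this for size $n^{O(1)}$. The proofs are in Appendix B.

### 3.2 Optimality of the exponent

Every function of $D$ bits has a tree of size $2^D$, so lower bounds for monotone functions apply. The following is essentially the bound of [BBL98, BCO+15]. Appendix D gives a short proof, based on Talagrand's random DNF [Tal96], to cover the range of $\varepsilon$ that we need.

**Proposition 2.** *There is $c>0$ with the following property. Let $D$ be even and $D^{-1/2}\le\varepsilon\le c$. Learning monotone functions of $D$ bits to error $\varepsilon$, with probability $0.9$, requires at least $2^{c\sqrt D/\varepsilon}$ examples or membership queries.*

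In this range, the exponent in Corollary 2(i) is optimal up to a factor $O(\log\log s)$. The exponent in Theorem 1(b) is optimal up to a factor $O((\log\log s)^2)$.

## 4 Conclusion

This paper determines, up to logarithmic factors in the exponent, the time needed to learn monotone decision trees from random examples for errors down to $1/\sqrt{\log s}$. The same bound holds for arbitrary monotone targets measured against trees. Each Boolean measure has one role: influence selects the coordinates to freeze, and noise stability makes low-degree extrapolation accurate on the resulting unseen subcubes. Several questions remain: (1) whether time $\mathrm{poly}(n,s,1/\varepsilon)$ is possible for all $\varepsilon$; (2) whether the remaining logarithms can be removed; (3) whether Corollary 2(iii) can be improved to polynomial time; (4) which non-product distributions admit a similar algorithm.

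## References

[ABC+22] E. Abbe, S. Bengio, E. Cornacchia, J. Kleinberg, A. Lotfi, M. Raghu, C. Zhang. Learning to reason with neural networks: Generalization, unseen data and Boolean measures. NeurIPS, 2022.

[BBL98] A. Blum, C. Burch, J. Langford. On learning monotone Boolean functions. FOCS, 1998.

[BCO+15] E. Blais, C. Canonne, I. Oliveira, R. Servedio, L.-Y. Tan. Learning circuits with few negations. RANDOM, 2015.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[BGLT20] G. Blanc, N. Gupta, J. Lange, L.-Y. Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. NeurIPS, 2020.

[BLQT22] G. Blanc, J. Lange, M. Qiao, L.-Y. Tan. Properly learning decision trees in almost polynomial time. J. ACM, 2022.

[BLT20a] G. Blanc, J. Lange, L.-Y. Tan. Top-down induction of decision trees: Rigorous guarantees and inherent limitations. ITCS, 2020.

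[BLT20b] G. Blanc, J. Lange, L.-Y. Tan. Provable guarantees for decision tree induction: The agnostic setting. ICML, 2020.

[BLT22] G. Blanc, J. Lange, L.-Y. Tan. Reconstructing decision trees. ICALP, 2022.

[Bop97] R. Boppana. The average sensitivity of bounded-depth circuits. Inf. Process. Lett., 1997.

[BT96] N. Bshouty, C. Tamon. On the Fourier spectrum of monotone functions. J. ACM, 1996.

[EH89] A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. Inf. Comput., 1989.

[Fel12] V. Feldman. Learning DNF expressions from Fourier spectrum. COLT, 2012.

[FG26] M.-H. Foroughmand-Araabi, S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.

[FK96] M. Fredman, L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. J. Algorithms, 1996.

[GKK08] P. Gopalan, A. Kalai, A. Klivans. Agnostically learning decision trees. STOC, 2008.

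[KKL+20] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, M. Safra. Towards a proof of the Fourier–entropy conjecture? Geom. Funct. Anal., 2020.

[LMN93] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. J. ACM, 1993.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[OS07] R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. SIAM J. Comput., 2007.

[OSSS05] R. O'Donnell, M. Saks, O. Schramm, R. Servedio. Every decision tree has an influential variable. FOCS, 2005.

[Ser04] R. Servedio. On learning monotone DNF under product distributions. Inf. Comput., 2004.

[Tal96] M. Talagrand. How much are increasing sets positively correlated? Combinatorica, 1996.

## A Proof of Theorem 1

The proof has three steps. We show that noise preserves correlations with trees, that the extrapolated tree captures the correlations of the smoothed target, and that this yields accurate predictors.

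We identify a node of a tree with the subcube $C$ of inputs that reach it, and write $i(C)$ for the coordinate read there. Two identities will be used, with sums over internal nodes. First, $\sum_C\mathbb P(C)$ is the average depth. Second, for any function $F$, put $c_i(C)=\mathbb E[\partial_iF\mid C]$. When $i$ is free in $C$, this also equals $\mathbb E[FX_i\mid C]$. The conditional mean of $F$ along the path is a martingale with increments $\pm c_{i(C)}(C)$, so
$$\sum_C\mathbb P(C)\,c_{i(C)}(C)^2\le\mathrm{Var}(F). \tag{2}$$

### A.1 From influences to noise stability

The case $\rho=0$ of the next lemma is the two-function inequality of [OSSS05]. The proof is their hybrid argument with partial resampling.

**Lemma 2.** *For every $F:\{\pm1\}^n\to\mathbb R$, every tree $g$ and every $\rho\in[0,1]$,*
$$|\langle F-T_\rho F,g\rangle|\le(1-\rho)\sum_C\mathbb P(C)\,\mathbb E\big[T_\rho|\partial_{i(C)}F|\ \big|\ C\big],$$
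*where the sum is over the internal nodes of $g$.*

*Proof.* Identify functions with their multilinear extensions. For a node $C$, let $x_C\in\{-1,0,1\}^n$ record the frozen values, with zeros elsewhere. Then $\mathbb E[G\mid C]=G(x_C)$ and $\mathbb E[T_\rho G\mid C]=G(\rho x_C)$ for every $G$. If $\ell$ is the leaf reached by $X$, it follows that
$$\langle F-T_\rho F,g\rangle=\mathbb E\big[g(\ell)\,(F(x_\ell)-F(\rho x_\ell))\big].$$

Pass from $x_\ell$ to $\rho x_\ell$ by multiplying the coordinates by $\rho$ one at a time, in the order in which $g$ reads them. Just before the step for node $C$, the current point is
$$z_C=\rho x_C+(x_\ell-x_C).$$
With $i=i(C)$, this step changes $F$ by $(1-\rho)|\partial_iF(z_C)|$ in absolute value.

Let $G_i$ be the multilinear extension of the function $|\partial_iF|$ on the cube. A multilinear extension at a point of $[-1,1]^n$ is an average of values on the cube, so $|\partial_iF(z_C)|\le G_i(z_C)$.

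If $C$ freezes $S$, then $G_i(z_C)=\mathbb E[G_i(\rho X_S,X_{S^c})\mid\ell]$. Averaging over the leaves below $C$ gives
$$\mathbb E[G_i(z_C)\mid C]=G_i(\rho x_C)=\mathbb E\big[T_\rho|\partial_iF|\ \big|\ C\big].$$
Sum over $C$ and use $|g|\le1$. ∎

*Proof of Lemma 1.* By convexity we may assume that $g$ is a tree. Let $F=T_\rho f$. We have $\partial_iF=\rho T_\rho\partial_if$, and $\partial_if$ has constant sign. Hence
$$\mathbb E\big[T_\rho|\partial_if|\ \big|\ C\big]=|c_i(C)|/\rho.$$
Also $\mathrm{Var}(F)\le\rho^2$. Lemma 2 applied to $f$, followed by Cauchy–Schwarz and (2), gives
$$|\langle f-F,g\rangle|\le\frac{1-\rho}{\rho}\sum_C\mathbb P(C)\,|c_{i(C)}(C)|\le\frac{1-\rho}{\rho}\sqrt\Delta\,\sqrt{\mathrm{Var}(F)}\le(1-\rho)\sqrt\Delta.\qquad∎$$

### A.2 From noise stability to unseen leaves

*Proof of Proposition 1.* There are at most $(n+1)^d$ sets of size at most $d$. Hoeffding's inequality and a union bound give (i) with probability at least $0.99$. Fix a sample for which (i) holds. The tree is now fixed, and all expectations below are over $X$.

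Let $R=F^{>d}$. Since $\|f\|_2\le1$, we have $\|R\|_2\le\rho^{d+1}\le\eta$.

If $\tilde f$ were replaced by $\hat f$ in Definition 3, the two sums would equal $\mathbb E[F^{\le d}\mid C]$ and $\mathbb E[F^{\le d}X_i\mid C]$. Each sum has at most $M$ terms. By (i), every node $C$ therefore satisfies
$$|\tilde m(C)-\mathbb E[F\mid C]|\le e(C),\qquad\max_{i\text{ free}}|\tilde c_i(C)-c_i(C)|\le e(C),$$
where $e(C)=\eta+\mathbb E[\,|R|\mid C]$.

Conditional expectation contracts $L^2$, so $\|e(C_t)\|_2\le2\eta$ at every depth $t$. Since $F_L$ takes values in $[-1,1]$, clipping cannot increase the error. This proves (ii).

For (iii), let $\mu(C)=\max_{i\text{ free}}|c_i(C)|$. The greedy choice gives
$$\mu(C)\le|c_{i(C)}(C)|+2e(C).$$
By (2), $\sum_{t<L}\mathbb E\,c_{i(C_t)}(C_t)^2\le1$. Hence some $t<L$ has $\mathbb E|c_{i(C_t)}(C_t)|\le L^{-1/2}\le\eta$. For this $t$,
$$\mathbb E\,\mu(C_t)\le5\eta. \tag{3}$$

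Let $g$ be a tree of average depth at most $\Delta$. Let $\Delta_C$ be the average depth of its restriction to $C$, so that $\mathbb E\Delta_{C_t}\le\Delta$. The function $F$ is monotone, so $\mathbb E[\,|\partial_iF|\mid C]=|c_i(C)|$.

Apply Lemma 2 with noise parameter $0$ on the subcube $C$. Since $|F|,|g|\le1$, we obtain
$$|\mathrm{Cov}(F,g\mid C)|\le\min\{1,\Delta_C\,\mu(C)\}\le\sqrt{\Delta_C\,\mu(C)}.$$
Finally, $\langle F-F_t,g\rangle=\mathbb E\,\mathrm{Cov}(F,g\mid C_t)$. Cauchy–Schwarz and (3) bound its absolute value by $\sqrt{5\Delta\eta}$. Convexity extends the bound to $\mathcal G_\Delta$. ∎

### A.3 From the extrapolated tree to prediction

We prove the theorem with excess error $9\varepsilon$, which suffices after rescaling $\varepsilon$. Choose
$$\rho=1-\frac\varepsilon{\sqrt\Delta},\qquad\eta=\frac{\varepsilon^2}{5\Delta},\qquad d=\Big\lceil\frac{\sqrt\Delta}\varepsilon\ln\frac1\eta\Big\rceil.$$
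Then $\rho^d\le\eta$ and $\log M=O\big((\sqrt\Delta/\varepsilon)\log^2(\Delta/\varepsilon)\big)$. Work on the event of Proposition 1. Together with Lemma 1, it gives
$$|\langle f-F_t,g\rangle|\le2\varepsilon\qquad\text{for all }g\in\mathcal G_\Delta. \tag{4}$$
The learner does not need to know $t$. We only use $\|F_t\|_2\le\|F_L\|_2$ and $\|F_t\|_1\le\|F_L\|_1$, which follow from Jensen's inequality.

Draw $r=\lceil100/\varepsilon^2\rceil$ independent noise vectors $\xi^1,\dots,\xi^r$ with entries of mean $\rho$, and keep them fixed. For a function $v$ bounded by 1, put
$$\bar v(x)=\frac1r\sum_{j=1}^rv(\xi^j\odot x).$$
Over the noise vectors, $\mathbb E\|\bar v-T_\rho v\|_2^2\le1/r$. Thus for each fixed $v$, with probability at least $0.99$,
$$\|\bar v-T_\rho v\|_2\le\varepsilon. \tag{5}$$

**Square loss.** The operator $T_\rho$ is a self-adjoint contraction, and $u$ depends only on $C_L$. Hence
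$$\|f-T_\rho u\|_2^2\le\|f\|_2^2-2\langle F_L,u\rangle+\|u\|_2^2\le\|f\|_2^2-\|F_L\|_2^2+4\eta^2,$$
where the last step uses Proposition 1(ii). For $g\in\mathcal G_\Delta$, (4) gives
$$\|f-g\|_2^2\ge\|f\|_2^2-2\langle F_t,g\rangle+\|g\|_2^2-4\varepsilon\ge\|f\|_2^2-\|F_L\|_2^2-4\varepsilon.$$

Output $H=\bar u$. By (5), replacing $T_\rho u$ with $H$ increases the loss by at most $4\varepsilon$. Therefore $\|f-H\|_2^2\le\|f-g\|_2^2+9\varepsilon$. For any predictor $G$, the quantities $\mathbb E(Y-G(X))^2$ and $\|f-G\|_2^2$ differ by a constant independent of $G$. This proves (a).

**Classification.** Let $v=\mathrm{sgn}(u)$, with $\mathrm{sgn}(0)=1$. By Proposition 1(ii) and (4), every $g\in\mathcal G_\Delta$ satisfies
$$\langle f,T_\rho v\rangle=\langle F_L,v\rangle\ge\|F_L\|_1-4\eta\ge\langle F_t,g\rangle-4\eta\ge\langle f,g\rangle-3\varepsilon.$$
By (5), $\langle f,\bar v\rangle\ge\langle f,g\rangle-4\varepsilon$.

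For $1\le j\le r$, let $h_j(x)=1$ if at least $j$ of the votes $v(\xi^1\odot x),\dots,v(\xi^r\odot x)$ equal 1, and let $h_j(x)=-1$ otherwise. Then $\bar v=\frac1r\sum_jh_j$, so some $h_j$ has correlation at least $\langle f,\bar v\rangle$ with $f$.

Select the empirically best $h_j$ on $O(\varepsilon^{-2}\log r)$ fresh examples, and call it $h$. By Hoeffding's inequality, this loses at most $\varepsilon$ in correlation with probability at least $0.99$. Since $\mathbb P(h(X)\ne Y)=(1-\langle f,h\rangle)/2$, part (b) follows.

Each prediction follows $r$ paths, which gives the stated time bounds. ∎

## B Proofs of Theorem 2 and Corollary 2

### B.1 Proof of Theorem 2

Choose
$$\eta=\Big(\frac{\varepsilon}{18\sqrt\Delta}\Big)^4,\qquad d=8k,\qquad\rho=\eta^{1/d},\qquad\gamma=\sqrt{5\Delta\eta}.$$
Then $M=(\Delta/\varepsilon)^{O(k)}$ and $\gamma<1$. Work on the event of Proposition 1.

The class $\mathcal G_\Delta$ is convex and invariant under sign changes of the coordinates. Hence $F=T_\rho f$ belongs to it. Taking $g=F$ in Proposition 1(iii) gives
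$$\|F-F_L\|_2^2\le\|F-F_t\|_2^2=\langle F-F_t,F\rangle\le\gamma. \tag{6}$$

Let $\pi_A$ be the probability that the extrapolated tree reads every coordinate of $A$ on a uniform input. The character $\chi_A$ has mean zero on any leaf that leaves a coordinate of $A$ free. Since $|F_L|\le1$, it follows that $|\hat F_L(A)|\le\pi_A$. Each path contains at most $M$ sets of size at most $k$, so $\sum_{|A|\le k}\pi_A\le M$.

Follow the paths of $q=\lceil100M/\gamma\rceil$ independent uniform inputs. Let $\mathcal A$ consist of all sets of size at most $k$ contained in one of these paths. Using $\pi(1-\pi)^q\le1/q$ for $\pi\in[0,1]$, we have
$$\mathbb E\sum_{A\notin\mathcal A,\ |A|\le k}\hat F_L(A)^2\le\sum_{|A|\le k}\pi_A^2(1-\pi_A)^q\le\frac Mq.$$
With probability at least $0.99$, the sum on the left is therefore at most $\gamma$. By (6), the corresponding sum for $F$ is then at most $4\gamma$.

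We now undo the noise. Since $\hat f(A)=\rho^{-|A|}\hat F(A)$ and $\rho^{-2k}=\eta^{-1/4}$,
$$\sum_{A\notin\mathcal A,\ |A|\le k}\hat f(A)^2\le4\gamma\,\eta^{-1/4}\le9\sqrt\Delta\,\eta^{1/4}=\frac\varepsilon2.$$

Output $p=\sum_{A\in\mathcal A}\tilde f(A)\chi_A$. We have $|\mathcal A|\le qM\le101M^2/\gamma$. By Proposition 1(i) and $\gamma\ge\sqrt\eta$,
$$\sum_{A\in\mathcal A}(\tilde f(A)-\hat f(A))^2\le\frac{101\eta^2}\gamma\le101\eta^{3/2}\le\frac\varepsilon2.$$
Parseval's identity gives $\|p-f^{\le k}\|_2^2\le\varepsilon$. The total time is $O(q\,nLMNd)$, as claimed. ∎

### B.2 Proof of Corollary 2

Suppose that $\|f^{>k}\|_2^2\le\varepsilon$. The polynomial of Theorem 2 then satisfies
$$\mathbb P(\mathrm{sgn}\,p(X)\ne f(X))\le\|p-f\|_2^2\le2\varepsilon.$$
So it suffices to bound $\Delta$ and $k$. If $I=\sum_A|A|\hat f(A)^2$ is the total influence, then $k=\lceil I/\varepsilon\rceil$ is always enough.

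For (i), take $\Delta=\log s$. Then (1) gives $I\le\sqrt{\log s}$. Alternatively, cut the tree at depth $k$ and put the value 0 at the new leaves. This gives a polynomial of degree at most $k$ within squared distance $s2^{-k}$ of $f$. So $k=\lceil\log(s/\varepsilon)\rceil$ also works.

For (ii) and (iii), we use two published bounds:

- A monotone function that is constant on each part of a partition into $m$ subcubes has $I\le\sqrt{\log m}$ [OS07].
- A DNF with $m$ terms has $I=O(\log m)$ [Bop97].

In both cases, each of $f^{-1}(1)$ and $f^{-1}(-1)$ is a union of at most $m$ subcubes, which we call certificates. It remains to show that $f$ has a tree of average depth $O(\log^2m)$. We follow the argument of [EH89, FK96].

At a node where $f$ is not constant, let $a,b\ge1$ be the numbers of positive and negative certificates consistent with the node. These cover the node, so one of them has at most $w=\log(2m)$ literals on free variables. That certificate conflicts on a free variable with every consistent certificate of the opposite sign. One of its literals therefore contradicts at least a $1/w$ fraction of them.

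Read the variable of this literal. With probability $1/2$ the literal is satisfied, and the product $ab$ is multiplied by at most $1-1/w$. The product never increases, and initially it is at most $m^2$. After at most $2w\ln m+1$ such successes it is below 1, and $f$ is constant. The expected number of reads is thus at most $4w\ln m+2$. ∎

## C Proof of Corollary 1

Let $G_i$ be the distribution function of $X_i$. Draw $U_i$ uniformly from $[G_i(X_i^-),G_i(X_i)]$, using independent randomness. The $U_i$ are independent and uniform on $[0,1]$. Almost surely, $X_i=G_i^{-1}(U_i)$, and the test $X_i\le\theta$ agrees with the test $U_i\le G_i(\theta)$.

Give the learner the first $w=\lceil\Delta/\varepsilon\rceil$ binary digits of each $U_i$. These form $nw$ uniform bits. Changing a digit from 0 to 1 increases $U_i$ for every value of the other digits. Hence the conditional mean of $Y$ given these bits is monotone.

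A threshold test can be simulated by reading digits of $U_i$ in order until one differs from the corresponding digit of $G_i(\theta)$. Given any history, this reads at most two new digits in expectation. A tree making at most $\Delta$ tests on average thus reads at most $2\Delta$ digits on average.

Stop the simulation after $w$ reads, and output 1 if it has not finished. The result is a tree on the available bits with average depth at most $2\Delta$. By Markov's inequality, it differs from the original tree with probability at most $2\varepsilon$.

Replacing every tree of a forest in this way changes either loss by $O(\varepsilon)$. Apply Theorem 1 with depth parameter $2\Delta$ and rescale $\varepsilon$. The factor $w$ is absorbed in $B$. ∎

## D Proof of Proposition 2

Let $w$ be an integer with $\max\{4,\sqrt D\}\le w\le D/4$. A random *term* is the conjunction of a uniformly chosen set of $w$ of the $D$ bits. A point with $j$ coordinates equal to $+1$ satisfies it with probability $p_j=\binom jw/\binom Dw$.

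We have $p_{D/2}\le2^{-w}$, and $p_{j+1}/p_j\le1+4w/D$ for $j\ge D/2$. Hence
$$p_{D/2}\le p_j\le e\,p_{D/2}\qquad\text{for }\frac D2\le j\le\frac D2+\frac D{4w}.$$

Draw $J=\lfloor1/(6p_{D/2})\rfloor$ independent terms. On the layers above, $Jp_j\in[1/12,1/2]$. So a point in these layers satisfies exactly one term with probability at least $Jp_j(1-Jp_j)\ge1/24$.

There are at least $D/(4w)$ such layers. Each lies within $\sqrt D/4$ of the middle layer, and so has mass $\Omega(D^{-1/2})$. We can therefore fix the terms so that the points satisfying exactly one of them have mass at least $c_1\sqrt D/w$, for an absolute constant $c_1>0$.

For $b\in\{\pm1\}^J$, define
$$f_b(x)=\begin{cases}-1&\text{if no term is satisfied},\\ b_a&\text{if only term }a\text{ is satisfied},\\ +1&\text{if at least two terms are satisfied}.\end{cases}$$
Every $f_b$ is monotone. The cell on which only term $a$ is satisfied has mass at most $2^{-w}$.

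Put $c_2=\min\{c_1/6,1/4\}$ and $w=\lfloor c_2\sqrt D/\varepsilon\rfloor$. This choice is admissible when $D^{-1/2}\le\varepsilon\le c_2/2$. The cells then have total mass at least $6\varepsilon$.

Choose $b$ uniformly. Each example or query reveals at most one entry of $b$. After at most $\varepsilon2^w$ of them, the cells with unrevealed entries have mass at least $5\varepsilon$, and those entries remain uniform.

Negating all unrevealed entries exchanges correct and incorrect predictions on these cells. So, with probability at least $1/2$, the learner's error is at least $5\varepsilon/2$. Finally, $\varepsilon\ge D^{-1/2}\ge1/w$ and $w\ge4$ give $\varepsilon2^w\ge2^{w/2}$. The proposition follows with $c=c_2/4$. ∎
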